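# Thin Sets and Rough Designs: Minimax Learning of Submanifold Integrals at Every Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gao showed that the integral of an $s$-Hölder regression function over an $m$-dimensional submanifold of $\mathbb R^d$ has minimax rate $n^{-s/(2s+d-m)}$ when $s>m/2$. We treat every $s>0$ in the same model, for linear and nonlinear integrals. Their rate is attainable if and only if $s\ge m/2$. For $s<m/2$ the minimax rate is $n^{-s/d}e^{-\kappa\sqrt{\log n}}$ up to a power of $\log n$, with an explicit $\kappa$. We then find the exact Hölder smoothness of the covariate density that restores the known-density rate. For linear integrals it is $s(m-2s)/\min\{d,2(s+d-m)\}$. For nonlinear integrals the known-density rate has an elbow at $s=(3m-2d)/4$, which closes a gap left open by Chen and Gao.

## 1 Introduction

Average effects along a policy boundary, partial means, and first-order conditions for treatment rules all aggregate a regression function over covariate values of total probability zero. They are thin-set parameters in the sense of Khan and Tamer (2010). Chen and Gao (2025, CG below) give a general theory for

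$$\Gamma(h_0)=\int_{\mathcal M}\phi(h_0(x),x)\,w(x)\,d\mathcal H^m(x),$$

where $h_0(x)=\mathbb E[Y\mid X=x]$ has Hölder smoothness $s$ and $\mathcal M\subset[0,1]^d$ is a known submanifold of dimension $m<d$. The linear case $\phi(t,x)=t$ is denoted by $L(h_0)$.

CG prove that no estimator converges faster than
$$r_n^*=n^{-s/(2s+d-m)}$$
(their Theorem 1 and Corollary 2). They attain this rate when $s>m/2$ (their Theorems 3 and 4), with an unknown covariate density $p_0$ bounded away from zero and infinity. The restriction binds quickly. For $s=2$ and a hypersurface, it fails whenever $d\ge5$.

We first show that the restriction cannot be removed, and determine the rate that takes over. Suppose $a\le p_0\le b$. The minimax root-mean-square error $\mathcal R_n$, for both $L$ and $\Gamma$, satisfies

$$\mathcal R_n\asymp r_n^*\quad\text{if } s\ge m/2,\qquad\quad \mathcal R_n=n^{-s/d}e^{-\kappa\sqrt{\log n}}(\log n)^{O(1)}\quad\text{if } s<m/2,$$

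where

$$\kappa=\frac2d\sqrt{s(m-2s)\,\tau},\qquad \tau=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.\tag{1}$$

Below $s=m/2$, the dimension of the thin set leaves the polynomial exponent and enters through $\kappa$.

We then ask how much must be known about $p_0$ to avoid this loss. For $s<m/2$ put

$$\gamma_*=\frac{s(m-2s)}{\min\{d,\ 2(s+d-m)\}},\qquad r_n^Q=n^{-4s/(4s+2d-m)}.\tag{2}$$

The answer is as follows, where the second column concerns a smooth $\phi$ with nonzero curvature.

| | Linear $L$ | Nonlinear $\Gamma$ |
|---|---|---|
| Minimax rate when $p_0$ is known to be uniform | $r_n^*$ | $\max\{r_n^*,r_n^Q\}$ |
| Critical Hölder order of an unknown $p_0$ | $\gamma_*$ | $\min\{s,\gamma_*\}$ |

Above the critical order, the known-density rate is attained with no logarithmic loss. Below it, every estimator loses a power of $n$. For $L$ we also obtain the exact exponent on an interval below $\gamma_*$.

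Two questions remain open: the exact power of $\log n$ under a merely bounded density, and the exponent for Hölder densities of very small order. We do not treat unknown submanifolds or instrumental variables.

### Related Literature

The closest work is CG. The lower bound $r_n^*$, the lower bound $r_n^Q$ for $\phi=t^2$, and the attainability of $r_n^*$ for $s>m/2$ are theirs. So is the observation that a known density gives the rate $r_n^*$ for $L$. We include short proofs in the form needed here.

For full-dimensional integrals, Holzmann and Meister (2024) attain $\max\{n^{-1/2},n^{-s/d}\}$ without density smoothness. They note that their fixed-design lower bound does not extend to random designs. Bonvini and Kennedy (2022) and Zhang, Liu and Zhang (2026) construct higher-order estimators of dose-response curves, which are partial means with an unknown weight. Rough designs are known to slow the estimation of a residual variance (Aronow and Lopatto, 2026) and of a pointwise treatment effect (Hou and Li, 2026). Aronow and Lopatto match about $\sqrt{\log n}$ moments in their lower bound, as we do.

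Several of our tools are borrowed.

- The pairing of polynomial approximation with moment matching comes from Lepski, Nemirovski and Spokoiny (1999). Wu and Yang (2019) use its Chebyshev form.
- We recall the strategy of Section 4.1 from recent work on full-dimensional missing-data functionals under rough design. That strategy is to telescope over resolutions, clear denominators, and approximate inverse Gram matrices by polynomials, and it leads to a constant of the form (1). We cannot supply a verified reference, and we claim no credit for it.
- Paired random-sign priors and truncated higher-order corrections are due to Robins et al. (2009, 2017). Separate subsamples for separate factors are used by Newey and Robins (2018).
- Our treatment of nonlinear $\phi$ follows Birgé and Massart (1995) and Kerkyacharian and Picard (1996).

The contributions of this paper are the low-smoothness rates and the sharp thresholds for thin sets. The threshold $\gamma_*$ requires a lower bound that perturbs $p_0$ in a much thinner tube than $h_0$, and a recursive estimator that matches it.

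**Organization of the Paper.** Section 2 gives the model. Section 3 states the lower bounds, and Section 4 constructs the estimators. All proofs are in the Appendix.

## 2 Setup and Examples

### 2.1 Setup

We observe $n$ independent copies of $(Y,X)$, with $X\in\mathcal X=[0,1]^d$. Let $\underline s$ be the largest integer smaller than $s$. The norm $\|h\|_{\Lambda^s}$ is the maximum of the sup norms of the derivatives of order at most $\underline s$ and the $(s-\underline s)$-Hölder constants of those of order $\underline s$.

Fix $R,\sigma>0$, $R'>1$ and $0<a<1<b$. Let $\mathcal P$ be the class of laws with

$$\|h_0\|_{\Lambda^s}\le R,\qquad a\le p_0\le b,\qquad \operatorname{Var}(Y\mid X)\le\sigma^2 .$$

For $\gamma>0$, let $\mathcal P_\gamma\subset\mathcal P$ add the condition $\|p_0\|_{\Lambda^\gamma}\le R'$. Let $\mathcal P_{\rm unif}\subset\mathcal P_\gamma$ add $p_0\equiv1$. For any class $\mathcal P'$, define

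$$\mathcal R_n(\Gamma,\mathcal P')=\inf_{\tilde\theta}\sup_{P\in\mathcal P'}\big(\mathbb E_P[\tilde\theta-\Gamma(h_0)]^2\big)^{1/2}.$$

Write $\nu(f)=\int f\,d\nu$. We use little geometry, so we let $\Gamma(h)=\int\phi(h(x),x)\,d\mu(x)$ and $L(h)=\mu(h)$ for a general measure $\mu$.

**Assumption 1 (Thin Set).** $\mu$ is a known nonzero finite signed measure on a compact set $\mathcal M\subset\mathcal X$. For some real $m\in[0,d)$ and all $r\in(0,1]$:

(i) every cube $B$ of side $r$ has $|\mu|(B)\lesssim r^m$;

(ii) $\mathcal M$ can be covered by $O(r^{-m})$ cubes of side $r$.

A regular level set, as in CG, lies in finitely many Lipschitz graphs by the implicit function theorem and compactness. So Assumption 1 holds for $\mu=w\,\mathcal H^m|_{\mathcal M}$ whenever $w$ is bounded and $\int_{\mathcal M}|w|\,d\mathcal H^m>0$. The assumption also allows corners and non-integer $m$. We write $c=d-m$ for the codimension.

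**Assumption 2 (Transformation).** The measurable function $\phi$ and its derivative $\phi_1=\partial_t\phi$ are bounded on $[-R,R]\times\mathcal M$, and $\phi_1$ is Lipschitz in $t$ uniformly in $x$. For some $h_*$ with $\|h_*\|_{\Lambda^s}<R$, the measure $\mu_1=\phi_1(h_*(\cdot),\cdot)\mu$ is nonzero.

Assumptions 1 and 2 are maintained throughout, and they cover $L$. The next assumption is imposed only where stated.

**Assumption 3 (Curvature).** The derivatives $\partial_t^2\phi$ and $\partial_t^3\phi$ are bounded, and $\partial_t^3\phi$ is Lipschitz in $t$ uniformly in $x$. For some $h_{**}$ with $\|h_{**}\|_{\Lambda^s}<R$, the measure $\mu_2=\partial_t^2\phi(h_{**}(\cdot),\cdot)\mu$ is nonzero.

All statements concern large $n$. Constants may depend on the fixed quantities above, but not on $n$ or $P$. Estimators may use the constants that define the class.

### 2.2 Motivating Examples

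**Example 1 (Boundary of a Linear Treatment Rule).** The average effect among marginal individuals, under a known weight, is an integral over a hyperplane. With $d=10$, $m=9$ and $s=2$, we have $r_n^*=n^{-2/5}$. The minimax rate over $\mathcal P$ is only $n^{-1/5+o(1)}$, and $\gamma_*=5/3$.

**Example 2 (Partial Means).** Fix three of six covariates and integrate out the other three against a known weight (cf. Newey, 1994). With $s=1$, we have $r_n^*=n^{-1/5}$. The rate over $\mathcal P$ is $n^{-1/6+o(1)}$, and $\gamma_*=1/6$. The two examples use different branches of the minimum in (2).

## 3 Minimax Rate of Estimation: Lower Bound

### 3.1 Case 1: The Design Density Is Only Bounded

For $s<m/2$, define
$$r_n^\dagger=n^{-s/d}\,e^{-\kappa\sqrt{\log n}}\,(\log n)^{s/(2d)} .$$

**Theorem 1 (Lower Bound Rate under a Bounded Density).**

1. For every $s>0$, $\mathcal R_n(\Gamma,\mathcal P_{\rm unif})\gtrsim r_n^*$.
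2. If $s<m/2$, then $\mathcal R_n(\Gamma,\mathcal P)\gtrsim r_n^\dagger$.

When $s<m/2$ we have $s/d<s/(2s+c)$, so $r_n^\dagger$ exceeds $r_n^*$ by a power of $n$.

### 3.2 Case 2: The Design Density Is Hölder Smooth

For $s<m/2$, define

$$d_\gamma=\max\Big\{d\Big(1-\frac\gamma s\Big),\ \frac{ds-c\gamma}{s+\gamma}\Big\},\qquad r_{n,\gamma}=n^{-2s/(2s+c+d_\gamma)} .\tag{3}$$

The first entry of the maximum is the larger one exactly when $\gamma<sc/d$. The function $d_\gamma$ is strictly decreasing, with $d_{\gamma_*}=2s+c$ and $d_s=m/2$. Hence

$$r_{n,\gamma_*}=r_n^*,\qquad r_{n,s}=r_n^Q.\tag{4}$$

**Theorem 2 (Lower Bound Rates under a Hölder Density).** Let $s<m/2$.

1. If $\gamma\le\gamma_*$, then $\mathcal R_n(L,\mathcal P_\gamma)\gtrsim r_{n,\gamma}$. If also $\gamma<s$, the same bound holds for $\Gamma$.
2. Under Assumption 3, $\mathcal R_n(\Gamma,\mathcal P_{\rm unif})\gtrsim\max\{r_n^*,r_n^Q\}$.

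**Remark 1.** These bounds hold for each fixed $\mu$. The proofs show that an error of the stated order occurs with probability at least $1/5$ under some law in the class. They use only bounded outcomes whose conditional variance tends to $\sigma^2$, so CG's nondegeneracy and moment conditions may be added.

## 4 Rate-Optimal Estimation

Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. Put

$$\lambda_j=n2^{-dj},\qquad J_*=\Big\lfloor\frac{\log_2n}{2s+c}\Big\rfloor,\qquad D=\binom{d+\underline s}{d}.$$

Let $\mathfrak M_m$ be the set of signed measures $\nu$ with $|\nu|(C)\le2^{-jm}$ for all $j\ge0$ and $C\in\mathcal D_j$. The product of $\mu$ with a bounded function is a bounded multiple of an element of $\mathfrak M_m$.

### 4.1 Estimation of $L(h_0)$ and $\Gamma(h_0)$ under a Bounded Density

To beat $n^{-s/d}$ we use cubes that are mostly empty, so we cannot invert empirical Gram matrices. We estimate polynomials in the population Gram matrices instead.

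For $C\in\mathcal D_j$, let $\varphi_C\in\mathbb R^D$ be a basis of the polynomials of degree at most $\underline s$, orthonormal for the uniform law on $C$. We obtain it by rescaling one fixed basis, and set it to zero outside $C$. Define

$$G_C=2^{dj}\,\mathbb E[\varphi_C(X)\varphi_C(X)'],\qquad g_C=2^{dj}\,\mathbb E[\varphi_C(X)Y].$$

The spectrum of $G_C$ lies in $[a,b]$. The population least squares projection is $P_jh_0=\varphi_C'G_C^{-1}g_C$ on $C$. The operator $P_j$ is bounded in sup norm and reproduces polynomials of degree $\underline s$, so $\|P_jh_0-h_0\|_\infty\lesssim2^{-js}$.

Let $\bar C$ be the parent of $C$, and write $\varphi_{\bar C}'=\varphi_C'M_C$ on $C$. For $j=0$, take $\bar C=C$, $M_C=0$ and $P_{-1}=0$. On $C$ we then have

$$P_jh_0-P_{j-1}h_0=\varphi_C'\,\Psi(G_C,G_{\bar C})\,N_C,\tag{5}$$

where

$$\Psi(G,\bar G)=\frac{G^{-1}}{\det\bar G},\qquad N_C=\det(G_{\bar C})\,g_C-G_CM_C\operatorname{adj}(G_{\bar C})\,g_{\bar C}.$$

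The vector $N_C$ is a polynomial of degree $D+1$ in population moments. It is also small:

$$N_C=\det(G_{\bar C})\,2^{dj}\,\mathbb E[\varphi_C(X)(h_0-P_{j-1}h_0)(X)]=O(2^{-js}).\tag{6}$$

**Lemma 1 (Polynomial Approximation).** There are matrix-valued polynomials $\Psi_K$, of degree at most $K$ in the entries of $(G,\bar G)$, with the following properties. On the set of symmetric pairs with spectra in $[a,b]$,
$$\|\Psi_K-\Psi\|\lesssim(K+1)^De^{-\tau K}.$$
On a fixed complex neighborhood of that set, $\Psi_K$ is bounded uniformly in $K$.

Every polynomial in population moments has an unbiased U-statistic, obtained by using distinct observations for the factors of each monomial. Let $\hat\Delta_j(x)$ be this statistic for the right side of (5), with $\Psi$ replaced by $\Psi_{K_j}$. Set

$$\hat h=\sum_{j=0}^J\hat\Delta_j .$$

*Tuning for $s\ge m/2$.* Take $J=J_*$ and $K_j=\lceil(s+1)(J-j)/\tau\rceil$.

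*Tuning for $s<m/2$.* Write
$$\ell=\log n,\qquad\alpha=s/d,\qquad\beta=(m-2s)/d,$$
so that $\kappa=2\sqrt{\alpha\beta\tau}$. Let $J_0$ be the last level with $\lambda_{J_0}\ge A\sqrt\ell$, where $A$ is a large constant. Put $\zeta_j=(j-J_0)d\log2$, and let $J$ be the first level with $\alpha\zeta_J\ge\kappa\sqrt\ell$. With $\bar K=\lceil2\kappa\sqrt\ell/\tau\rceil$, take

$$K_j=\begin{cases}\bar K+\lceil(s+1)(J_0-j)/\tau\rceil,& j\le J_0,\\[3pt] \min\big\{\bar K,\ \lfloor(\beta\ell-3\kappa\sqrt\ell)/\zeta_j\rfloor-D-1\big\},& J_0<j\le J.\end{cases}$$

For nonlinear $\phi$ we also need a pilot $\check h$. Compute $\hat h$, tuned for $m=0$, on nine disjoint parts of half the sample. Take the pointwise median and clip it to $[-R,R]$. With $\hat h$ computed on the other half, define

$$\hat\theta=\Gamma(\check h)+\int\phi_1(\check h(x),x)\,(\hat h-\check h)(x)\,d\mu(x).$$

**Theorem 3 (Minimax Rate under a Bounded Density).**

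1. If $s\ge m/2$, then $\mathcal R_n(\Gamma,\mathcal P)\asymp r_n^*$.
2. If $s<m/2$, then
$$r_n^\dagger\ \lesssim\ \mathcal R_n(\Gamma,\mathcal P)\ \lesssim\ r_n^\dagger\,(\log n)^{D/2+1/4}.$$

Both upper bounds are attained by $\hat\theta$.

The functions $\hat h$ and $\check h$ do not depend on $\mu$ or $\phi$. One fit therefore serves all thin sets of dimension $m$.

### 4.2 Estimation of $L(h_0)$ under a Hölder Density

Let $s<m/2$. We split the data into a fixed number of subsamples of comparable size.

On the first subsample, compute a histogram of $X$ with cells of side of order $n^{-1/(4d)}$. Let $\hat p$ be its nearest point, in sup norm, in a finite $1/n$-net of the densities allowed in $\mathcal P_\gamma$. By Hoeffding's inequality, there is $\epsilon_0>0$ such that $\|\hat p-p_0\|_\infty\lesssim n^{-\epsilon_0}$ with probability at least $1-1/n$. Put

$$v=1-p_0/\hat p,\qquad q=h_0p_0/\hat p,\qquad\text{so that}\qquad h_0=q+vh_0.\tag{7}$$

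Let $\Pi_j$ and $\bar\Pi_j$ be the Lebesgue-orthogonal projections onto piecewise polynomials on $\mathcal D_j$, of degrees $\underline s$ and $\max\{2\underline s,\lceil\gamma\rceil\}$ respectively. We use the same symbols for their kernels. If $\mathbb P_n$ denotes the average over a fresh subsample, then

$$\hat q_j(x)=\mathbb P_n\Big[\frac{\Pi_j(x,X)\,Y}{\hat p(X)}\Big],\qquad \hat v_j(x)=1-\mathbb P_n\Big[\frac{\bar\Pi_j(x,X)}{\hat p(X)}\Big]$$

are unbiased for $\Pi_jq$ and $\bar\Pi_jv$. Let $j_0=\lfloor\epsilon_0\log_2n/\max\{s,\gamma\}\rfloor$. Define $\hat u_{j_0}=\hat v_{j_0}$, and $\hat u_i=\hat v_i-\hat v_{i-1}$ for $i>j_0$.

We iterate (7), pairing each fine component of $v$ with a coarser estimate of $h_0$. Fix $\omega>0$ slightly below $\gamma/s$. Set $H_j^{(r)}=0$ if $r=0$ or $j<0$. Otherwise set

$$H_j^{(r)}=\hat q_j+\sum_{i=j_0}^{j}\Pi_j\Big(\hat u_i\,H^{(r-1)}_{j-\lfloor\omega i\rfloor}\Big),\tag{8}$$

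where stage $r$ computes $\hat q_j$ and $\hat u_i$ on its own subsample. Choose a constant $\bar r$ with $\bar r\lfloor\omega j_0\rfloor>J_*$, and write $H_j=H_j^{(\bar r)}$. The estimator is $L(H_j)$ for a suitable $j\le J_*$, clipped to the range of $L$.

**Theorem 4 (Density Smoothness Threshold for $L(h_0)$).** Let $s<m/2$.

1. If $\gamma>\gamma_*$, then $\mathcal R_n(L,\mathcal P_\gamma)\asymp r_n^*$.
2. If $\gamma<\gamma_*$, then $\mathcal R_n(L,\mathcal P_\gamma)\ge n^{\epsilon}r_n^*$ for some $\epsilon>0$.
3. If $\gamma\le\gamma_*$ and $(s-\gamma)d_\gamma<(s+\gamma)(2s+c)$, then $\mathcal R_n(L,\mathcal P_\gamma)=r_{n,\gamma}\,n^{o(1)}$.

The inequality in part 3 holds on a neighborhood of $\gamma_*$, and for every $\gamma\in[s,\gamma_*]$.

### 4.3 Estimation of $\Gamma(h_0)$ under a Hölder Density

We expand $\phi$ to third order around $\check h$. Each resulting power of $h_0$ is decomposed over resolutions. We keep a term only when our bound on its standard deviation is at most our bound on its mean.

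**Theorem 5 (Elbow and Density Smoothness Threshold for $\Gamma(h_0)$).** Let $s<m/2$ and let Assumption 3 hold.

1. If $\gamma>\gamma_*$ or $\gamma\ge s$, then
$$\mathcal R_n(\Gamma,\mathcal P_\gamma)\asymp\mathcal R_n(\Gamma,\mathcal P_{\rm unif})\asymp\max\{r_n^*,r_n^Q\}=\begin{cases}r_n^*,& s\ge(3m-2d)/4,\\ r_n^Q,& s<(3m-2d)/4.\end{cases}$$
2. If $\gamma<\min\{s,\gamma_*\}$, then $\mathcal R_n(\Gamma,\mathcal P_\gamma)\ge n^\epsilon\max\{r_n^*,r_n^Q\}$ for some $\epsilon>0$.

**Remark 2 (Quadratic Integrals).** For $\phi=t^2$ and $s<m/2$, Lemma 8 of CG states the lower bound $\max\{r_n^*,r_n^Q\}$ and the upper bound $n^{-2s/(2s+2d-m)}$, and leaves the gap open. By Theorem 5, their lower bound is the true rate when the density is uniform or smooth enough. Their upper bound uses a sieve dimension larger than $n$, outside their sieve conditions. By Theorem 1, it cannot hold uniformly over $\mathcal P$.

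# Appendix

Appendix A constructs perturbations near the thin set. Appendix B proves the lower bounds, and Appendix C proves the upper bounds.

## A Localization Near a Thin Set

Fix a nonzero smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. Fix $A_0$ with $bA_0^{-d}\le\min\{1-a,b-1\}$.

**Lemma 2 (Bumps and Blocks).** Let $\nu\ne0$ be a finite signed measure on $\mathcal M$, and let $t\in\{1,2\}$. For small $\delta$, there is a cover $\mathcal B$ of $\mathcal M$ by $O(\delta^{-m})$ disjoint cubes of side $\delta$ with the following properties.

(i) There are smooth $\psi_B:\mathcal X\to[0,1]$, supported in the interior of $B$, with derivatives of order $l$ bounded by $O(\delta^{-l})$, such that $|\nu(\sum_B\psi_B^t)|\gtrsim1$.

(ii) There are cubes $B^\circ\subset\mathcal X$ of side $A_0\delta$, one for each $B$, disjoint from each other and from all cubes in $\mathcal B$.

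*Proof.* Polynomials separate measures, and each is a difference of two polynomials that are positive on $\mathcal X$. So some smooth $f$ with $0<f\le1$ has $\nu(f^t)\neq0$. Take a grid of mesh $\delta$, and let $\mathcal B$ consist of the grid cubes that meet $\mathcal M$. Let $\psi_B$ be $f$ times the copy of $\psi$ rescaled to $B$. The average of $\nu(\sum_B\psi_B^t)$ over shifts of the grid is $\nu(f^t)\int\psi^t$. Hence some shift gives (i).

The set $\mathcal M$ is closed and Lebesgue-null, so $\mathcal X$ contains a fixed cube at positive distance from it. Since $m<d$, this cube has room for all the $B^\circ$. ∎

We call $S_B=(B\cap\mathcal X)\cup B^\circ$ a block. Its volume satisfies $|S_B|\asymp\delta^d$.

We also use a standard consequence of the mean value theorem. Let $\rho\le1$, and suppose the derivatives of $f$ of each order $l\le\lceil t\rceil$ are bounded by $M\rho^{-l}$. Then
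$$\|f\|_{\Lambda^t}\lesssim M\rho^{-t}.\tag{9}$$

## B Proofs of Theoretical Results in Section 3

For a density $p$ and a function $\Delta$ with $|\Delta|\le\sigma/2$, let $(X,\xi)$ have density
$$p(x)\{1+\xi\Delta(x)/\sigma\}$$
with respect to the uniform law on $\mathcal X\times\{-1,1\}$. Put $Y=h_*(X)+\sigma\xi$. Then $h_0=h_*+\Delta$ and $\operatorname{Var}(Y\mid X)=\sigma^2-\Delta(X)^2$. By Assumption 2,

$$\Gamma(h_*+\Delta)=\Gamma(h_*)+\mu_1(\Delta)+O(\|\Delta\|_\infty^2).\tag{10}$$

In this appendix $\eta=\epsilon\delta^s$, where $\epsilon>0$ is a small constant.

**Lemma 3 (Comparison of Two Block Priors).** Consider two priors on $(p,\Delta)$, labelled $+$ and $-$, that generate laws in $\mathcal P'$. Suppose that under each prior:

- the restrictions of $(p,\Delta)$ to the blocks are independent;
- $(p,\Delta)=(1,0)$ outside the blocks, and $\int_{S_B}p=|S_B|$ for each $B$;
- $|\Delta|\le2\eta$.

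Then the prior variances of $\Gamma$ are $O(\eta^2\delta^m)$.

Let $\mathsf H_B^2(t)$ be the squared Hellinger distance between the two mixture laws of $t$ observations conditioned to lie in $S_B$. Let $n_B\sim\mathrm{Bin}(n,|S_B|)$ and $\varsigma=|\mathbb E_+\Gamma-\mathbb E_-\Gamma|$. If $\sum_B\mathbb E\,\mathsf H_B^2(n_B)\le1/4$ and the prior variances are $o(\varsigma^2)$, then $\mathcal R_n(\Gamma,\mathcal P')\gtrsim\varsigma$.

*Proof.* The difference $\Gamma(h_*+\Delta)-\Gamma(h_*)$ is a sum of independent terms of size $O(\eta|\mu|(B))$. Since $\sum_B|\mu|(B)^2\lesssim\delta^m$, the variance bound follows.

Label each observation by the block that contains it, if any. The labels have the same law under every parameter. Given the labels, each mixture is a product over blocks. By subadditivity, the squared Hellinger distance between the full mixtures is at most $1/4$. Their total variation distance is therefore at most $1/2$, and the two error probabilities of any test sum to at least $1/2$.

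Given an estimator, test by choosing the nearer prior mean. Under each prior, $\Gamma$ is within $\varsigma/4$ of its mean with probability $1-o(1)$. So under one of the mixtures, the estimator errs by at least $\varsigma/4$ with probability at least $1/4-o(1)$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\nu=\mu_1$ and $t=1$. By (9), adding $\eta\sum_B\pm\psi_B$ to $h_*$ stays in the Hölder ball for all choices of signs, provided $\epsilon$ is small.

*Part 1.* Take $p=1$, $\Delta=\pm\eta\sum_B\psi_B$ and $\delta=n^{-1/(2s+c)}$. Both priors are point masses. We have $\mathsf H_B^2(t)\lesssim t\eta^2$, so the Hellinger sum is $O(n\delta^{c}\eta^2)=O(\epsilon^2)$. By (10), $\varsigma\asymp\delta^s=r_n^*$.

*Part 2, Step 1: a moment-matching law.* Put $y(u)=(a+b-2u)/(b-a)$, so that $y(0)=\cosh\tau$. For $k\ge1$, define $u_0<\dots<u_k$ in $[a,b]$ by $y(u_i)=\cos(i\pi/k)$. Let $l_i$ be the Lagrange basis polynomials for these nodes. The number $l_i(0)$ has sign $(-1)^i$. Interpolating $T_k\circ y$, where $T_k$ is the Chebyshev polynomial, gives $\sum_i|l_i(0)|=\cosh(k\tau)$.

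Let $(U,V)$ equal $(u_i,(-1)^i)$ with probability $|l_i(0)|/\cosh(k\tau)$. Then

$$\mathbb E[V]=1/\cosh(k\tau)\ge e^{-k\tau},\qquad \mathbb E[VU^j]=0\quad(1\le j\le k).\tag{11}$$

*Step 2: the priors.* Take independent copies $(U_B,V_B)$ and set

$$p=U_B\ \text{ on }B\cap\mathcal X,\qquad p=1-(U_B-1)\frac{|B\cap\mathcal X|}{|B^\circ|}\ \text{ on }B^\circ,\qquad\Delta=\pm\eta\sum_BV_B\psi_B .$$

Each block has mass $|S_B|$, and $a\le p\le b$ by the choice of $A_0$.

An observation in $S_B$ has density $p\pm\xi\eta U_BV_B\psi_B/\sigma$ relative to the uniform law on $S_B\times\{-1,1\}$. Here $p$ is affine in $U_B$, and $V_B^2=1$. So the difference of the two $t$-fold products is $V_BU_B$ times a polynomial in $U_B$ of degree at most $t-1$. By (11), $\mathsf H_B^2(t)=0$ for $t\le k$.

For every $t$, convexity and subadditivity give $\mathsf H_B^2(t)\lesssim t\eta^2$. Moreover,

$$\mathbb E[n_B\mathbf 1\{n_B>k\}]\le(k+1)\,\mathbb E\binom{n_B}{k+1}\le\frac{(n|S_B|)^{k+1}}{k!}.\tag{12}$$

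*Step 3: the scale.* With $\ell,\alpha,\beta$ as in Section 4.1, take

$$k=\big\lceil\sqrt{\alpha\beta\ell/\tau}\,\big\rceil,\qquad\zeta=\beta\ell/k,\qquad n\delta^d=\epsilon ke^{-\zeta}.$$

For small $\epsilon$ we have $n|S_B|\le ke^{-\zeta-2}$. Since $k!\ge(k/e)^k$, (12) is at most $e^{-\zeta(k+1)}=n^{-\beta}e^{-\zeta}$. Also $\delta^{2s-m}=(ne^\zeta/(\epsilon k))^\beta$. The Hellinger sum is therefore $O\big((\epsilon k)^{-\beta}e^{-(1-\beta)\zeta}\big)=o(1)$.

The quantities $\eta$ and $\delta^{m}$ are polynomially small in $n$, whereas $e^{-k\tau}=n^{-o(1)}$. So the remainder in (10) and the prior standard deviations are $o(\eta e^{-k\tau})$. Lemma 3 applies with

$$\varsigma\gtrsim\delta^se^{-k\tau}=(\epsilon k/n)^{\alpha}\exp(-\alpha\beta\ell/k-k\tau)\gtrsim r_n^\dagger.\qquad∎$$

**Proof of Theorem 2.** *Part 1, Step 1: the priors.* Apply Lemma 2 with $\nu=\mu_1$ and $t=2$. We use a second scale $\rho$, and require

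$$\rho\le\delta\le n^{-1/d},\qquad\delta^s\rho^\gamma\le\rho^s,\qquad n^2\delta^{d+2s}\rho^{2\gamma+c}=1.\tag{13}$$

Mollify the indicator of the $\rho$-neighborhood of $\mathcal M$ at scale $\rho$. This gives a function $\chi$ with values in $[0,1]$ that equals one on $\mathcal M$ and has derivatives of order $l$ bounded by $O(\rho^{-l})$. By Assumption 1(ii), its support has volume $O(\rho^c)$.

Put $\pi_B=\epsilon\rho^\gamma\psi_B\chi$ on $B\cap\mathcal X$. On $B^\circ$, let $\pi_B$ be the multiple of the rescaled $\psi$ that makes $\int_{S_B}\pi_B=0$. Let $\pi_B=0$ elsewhere. The multiple is $O(\epsilon\rho^\gamma)$, and Cauchy–Schwarz gives $\int_{B^\circ}\pi_B^2\lesssim\int_{B\cap\mathcal X}\pi_B^2$. Thus

$$\sum_B\int\pi_B^2\lesssim\rho^{2\gamma+c}.\tag{14}$$

With independent uniform signs $U_B$, set

$$p=1+\sum_BU_B\pi_B,\qquad\Delta=\pm\frac\eta p\sum_BU_B\psi_B.$$

By (9), $\|p-1\|_{\Lambda^\gamma}\lesssim\epsilon$. Split $\Delta$ according to $1/p=1+(1/p-1)$. Applying (9) at scales $\delta$ and $\rho$ respectively gives
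$$\|\Delta\|_{\Lambda^s}\lesssim\eta\delta^{-s}+\eta\rho^{\gamma-s}\lesssim\epsilon.$$
Both priors therefore generate laws in $\mathcal P_\gamma$.

*Step 2: the distance.* An observation in $S_B$ has relative density $1+U_B(\pi_B\pm\xi\eta\psi_B/\sigma)$. Let $e_1$ and $e_2$ be the averages of $\pi_B^2$ and $\eta^2\psi_B^2/\sigma^2$ over $S_B$. Both are at most one. The mixture densities $f_\pm$ of $t$ observations are at least $2^{-t}$, and

$$\|f_+-f_-\|_2^2=2\sum_{j\text{ even}}\binom tj\big[(e_1+e_2)^j-(e_1-e_2)^j\big]\le2\cdot3^te_1e_2\,\mathbf 1\{t\ge2\}.$$

So $\mathsf H_B^2(t)\le6^te_1e_2\mathbf 1\{t\ge2\}$. Since $n\delta^d\le1$, we have $\mathbb E[6^{n_B}\mathbf 1\{n_B\ge2\}]\lesssim(n\delta^d)^2$. By (13) and (14), the Hellinger sum is $O(n^2\delta^d\rho^{2\gamma+c}\eta^2)=O(\epsilon^2)$.

*Step 3: the separation.* We have $\mathbb E[U_B/(1+U_B\pi_B)]=-\pi_B/(1-\pi_B^2)$. On $\mathcal M$, therefore,
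$$\mathbb E_\pm\Delta=\mp\epsilon\eta\rho^\gamma\sum_B\psi_B^2+O(\eta\rho^{3\gamma}).$$
Lemma 3 gives the lower bound $\delta^s\rho^\gamma$ for $L$ if $\delta^{m/2}=o(\rho^\gamma)$. By (10), it gives the same bound for $\Gamma$ if also $\delta^s=o(\rho^\gamma)$.

*Step 4: the scales.* Recall that $d_\gamma\ge2s+c$, because $\gamma\le\gamma_*$.

Suppose $\gamma\ge sc/d$. Take $\delta=\rho=n^{-2/(2s+2\gamma+d+c)}$. The inequality $d_\gamma\ge2s+c$ reads $2\gamma(s+c)\le s(m-2s)$, which implies $2s+2\gamma<m$. Hence (13) holds and $\delta^{m/2}=o(\rho^\gamma)$. If $\gamma<s$, then $\delta^s=o(\rho^\gamma)$ as well. The bound is $\delta^{s+\gamma}=r_{n,\gamma}$.

Suppose $\gamma<sc/d$. Take $\rho=n^{-2/(2s+c+d_\gamma)}$ and $\delta=\rho^{1-\gamma/s}$. Then $\delta^d=\rho^{d_\gamma}\le1/n$, and (13) holds. Now $d_\gamma\ge2s+c$ reads $\gamma/s\le(m-2s)/d$. Adding $\gamma/s<c/d$ gives $\gamma<s/2$. Hence $\delta^{m/2}\le\delta^s=\rho^{s-\gamma}=o(\rho^\gamma)$. The bound is $\rho^s=r_{n,\gamma}$.

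*Part 2.* By Theorem 1 we may assume $r_n^Q>r_n^*$, which implies $4s<m$. Use $h_{**}$ in place of $h_*$, and apply Lemma 2 with $\nu=\mu_2$ and $t=2$. Take $p=1$ and $\delta=n^{-2/(4s+d+c)}$, so that $n\delta^d\le1$. Compare $\Delta=\eta\sum_BU_B\psi_B$ with $\Delta=0$.

Bounding the squared Hellinger distance by the $\chi^2$ divergence gives
$$\mathsf H_B^2(t)\le\sum_{j\ge2\text{ even}}\binom tje_2^j\le2^te_2^2\,\mathbf 1\{t\ge2\}.$$
The Hellinger sum is $O(\delta^{-m}n^2\delta^{2d}\eta^4)=O(\epsilon^4)$. A second-order expansion gives
$$\varsigma=\tfrac12\eta^2\Big|\mu_2\Big(\sum_B\psi_B^2\Big)\Big|+O(\eta^3)\asymp r_n^Q.$$
The prior variances are $O(\eta^2\delta^m)=o(\eta^4)$, so Lemma 3 applies. ∎

## C Proofs of Theoretical Results in Section 4

The lower bounds in Theorems 3–5 follow from Theorems 1 and 2, from (4), and from the strict monotonicity of $d_\gamma$. It remains to prove the upper bounds.

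### C.1 Proofs of Results in Subsection 4.1

**Proof of Lemma 1.** Put $y(G)=((a+b)I-2G)/(b-a)$. The generating function of the Chebyshev polynomials gives

$$\mathsf S(z,G):=\frac{1-z^2}{\sqrt{ab}}\big((1+z^2)I-2z\,y(G)\big)^{-1}=\frac1{\sqrt{ab}}\Big(I+2\sum_{k\ge1}T_k(y(G))z^k\Big).$$

Since $\cosh\tau=(a+b)/(b-a)$ and $\sinh\tau=2\sqrt{ab}/(b-a)$, we have $\mathsf S(e^{-\tau},G)=G^{-1}$.

Expand $\mathsf S(z,G)\det\mathsf S(z,\bar G)=\sum_kW_kz^k$, and set $\Psi_K=\sum_{k\le K}W_ke^{-\tau k}$. Each $W_k$ is a polynomial of degree at most $k$ in $(G,\bar G)$. On the set in the lemma, $\|T_k(y(G))\|\le1$, and likewise for $\bar G$. Every entry of the expanded series is a finite sum of products of $D+1$ series with bounded coefficients. Hence $\|W_k\|\lesssim(k+1)^D$. Summing the tail proves the first claim.

On the same set, $(1+z^2)I-2z\,y(G)$ is normal. Its eigenvalues have the form $(1-ze^{i\vartheta})(1-ze^{-i\vartheta})$ with $\vartheta$ real. So its inverse is uniformly bounded for $|z|\le e^{-\tau/2}$, and this persists under small complex perturbations of $G$. Cauchy's estimate gives $\|W_k\|\lesssim e^{\tau k/2}$ on a fixed complex neighborhood. This proves the second claim. ∎

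**Lemma 4 (Error at One Resolution).** Let $k_j=K_j+D+1\le n/2$. There is a constant $A_1$ such that, uniformly over $P\in\mathcal P$ and $\nu\in\mathfrak M_m$,

$$\|\mathbb E\hat\Delta_j-(P_jh_0-P_{j-1}h_0)\|_\infty\lesssim2^{-js}(K_j+1)^De^{-\tau K_j},$$

$$\operatorname{Var}\nu(\hat\Delta_j)\lesssim2^{-jm}\sum_{t=1}^{k_j}\Big(\frac{A_1t}{\lambda_j}\Big)^t .$$

If $A_1k_j\le\lambda_j/2$, the variance is $O(2^{jc}/n)$.

*Proof.* The bias bound follows from (5), (6) and Lemma 1.

Let $Z$ be the vector of functions of one observation whose mean $\vartheta$ lists $G_C,g_C,G_{\bar C},g_{\bar C}$ for all $C\in\mathcal D_j$. Then $\nu(\hat\Delta_j)$ is the U-statistic of $F=\sum_CF_C$, where $F_C=\nu(\varphi_C)'\Psi_{K_j}N_C$.

Expand the polynomial $F$ at $\vartheta$. The centered statistic is the sum over $1\le t\le k_j$ of the U-statistics with kernels
$$\nabla^tF(\vartheta)[Z_1-\vartheta,\dots,Z_t-\vartheta]/t!.$$
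These are degenerate and mutually orthogonal. Centering an argument is an $L^2$ contraction, so

$$\operatorname{Var}\nu(\hat\Delta_j)\le\sum_{t=1}^{k_j}\frac{\mathbb E\big(\nabla^tF(\vartheta)[Z_1,\dots,Z_t]\big)^2}{(t!)^2\binom nt}.\tag{15}$$

The function $F_C$ depends on a subvector $Z^C$ with $\|Z^C\|\lesssim2^{dj}(1+|Y|)\mathbf 1\{X\in\bar C\}$. Thus $\mathbb E\|Z^C\|^2\lesssim2^{dj}$. By Lemma 1, $|F_C|\lesssim|\nu|(C)$ on a complex ball of fixed radius $r_0$ around $\mathbb EZ^C$. Cauchy's estimate, with radius $r_0/t$ in each of $t$ directions, gives

$$\big|\nabla^tF_C(\vartheta)[Z_1,\dots,Z_t]\big|\lesssim|\nu|(C)\,(t/r_0)^t\prod_{i\le t}\|Z_i^C\|.$$

For given observations, at most $2^d$ cubes contribute. Also $\sum_C|\nu|(C)^2\le2^{-jm}$ and $(t!)^2\binom nt\ge(tn/2e)^t$. Substituting in (15) proves the variance bound.

If $A_1k_j\le\lambda_j/2$, the sum over $t$ is at most $(A_1/\lambda_j)\sum_tt2^{1-t}\lesssim1/\lambda_j$. ∎

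**Proof of Theorem 3.** We first bound the error of $\nu(\hat h)$ uniformly over $\nu\in\mathfrak M_m$.

*Step 1: $s\ge m/2$.* The bias is at most a constant times
$$2^{-Js}+2^{-Js}\sum_{j\le J}(J-j+1)^De^{-(J-j)}\lesssim r_n^*.$$
Here $\lambda_J\ge1$, so $\lambda_j\ge2^{d(J-j)}$, while $k_j\lesssim J-j+1$. Thus $A_1k_j\le\lambda_j/2$ except on a bounded number of top levels. On those levels $k_j$ is bounded and $\lambda_j\ge1$, so the variance is again $O(2^{jc}/n)$. The standard deviations sum to $O(\sqrt{2^{Jc}/n})=O(r_n^*)$.

*Step 2: variance when $s<m/2$.* We have $r_n^\dagger\asymp2^{-J_0s}e^{-\kappa\sqrt\ell}$ and $\zeta_J\lesssim\sqrt\ell$. In particular, all $K_j$ are positive for large $n$. Choose $A$ so that $A_1k_j\le\lambda_j/2$ for $j\le J_0$, and $A_1k_j\le\lambda_{J_0}/2$ for $j>J_0$.

The standard deviations for $j\le J_0$ sum to $O(2^{-J_0m/2})$. This is $o(r_n^\dagger)$, because $m/2>s$.

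For $j>J_0$ we have $\lambda_j=\lambda_{J_0}e^{-\zeta_j}$ and $\zeta_jk_j\le\beta\ell-3\kappa\sqrt\ell$. Lemma 4 gives
$$\operatorname{Var}\nu(\hat\Delta_j)\lesssim2^{-J_0m}\,n^\beta e^{-3\kappa\sqrt\ell}=2^{-2J_0s}\lambda_{J_0}^\beta e^{-3\kappa\sqrt\ell}.$$
There are $O(\sqrt\ell)$ such levels, so their standard deviations also sum to $o(r_n^\dagger)$.

*Step 3: bias when $s<m/2$.* Stopping at level $J$ costs $O(2^{-Js})=O(r_n^\dagger)$. The levels with $K_j\ge\bar K$ contribute $O(2^{-J_0s}\ell^{D/2}e^{-2\kappa\sqrt\ell})$ in total.

Put $\ell'=\ell-3\kappa\sqrt\ell/\beta$. The remaining levels contribute at most a constant times
$$2^{-J_0s}\ell^{D/2}\sum_{J_0<j\le J}\exp\big(-\alpha\zeta_j-\tau\beta\ell'/\zeta_j\big).$$
With $\zeta_*=\sqrt{\tau\beta\ell'/\alpha}$, we have the identity
$$\alpha\zeta+\tau\beta\ell'/\zeta=\kappa\sqrt{\ell'}+\alpha(\zeta-\zeta_*)^2/\zeta .$$
The $\zeta_j$ are equally spaced and are $O(\sqrt\ell)$, and $\sqrt{\ell'}=\sqrt\ell-O(1)$. So the sum is $O(\ell^{1/4}e^{-\kappa\sqrt\ell})$. The total bias is $O(r_n^\dagger\ell^{D/2+1/4})$.

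*Step 4: nonlinear $\phi$.* Point masses belong to $\mathfrak M_0$. By Step 1, each of the nine fits behind $\check h$ has pointwise root-mean-square error $O(\varepsilon_n)$, where $\varepsilon_n=n^{-s/(2s+d)}$. The median errs by more than $t\varepsilon_n$ only if five of the fits do. By Chebyshev's inequality and independence, this has probability $O(t^{-10})$. Therefore

$$\sup_x\mathbb E|\check h(x)-h_0(x)|^8\lesssim\varepsilon_n^8.\tag{16}$$

With $\nu=\phi_1(\check h(\cdot),\cdot)\mu$, Taylor's theorem gives
$$\hat\theta-\Gamma(h_0)=\nu(\hat h-h_0)+O\Big(\int(\check h-h_0)^2\,d|\mu|\Big).$$
Steps 1–3 bound the first term conditionally on $\check h$. By (16), the second has $L^2$ norm $O(\varepsilon_n^2)$. If $s\ge m/2$, then $\varepsilon_n^2\le r_n^*$. If $s<m/2$, then $2s/(2s+d)>s/d$, so $\varepsilon_n^2=o(r_n^\dagger)$. ∎

### C.2 Proofs of Results in Subsection 4.2

In this subsection and the next, we condition on $\hat p$ and work on the event where it is accurate. The complement adds $O(n^{-1/2})$ to the risk of a clipped estimator. Hölder norms are controlled under products, and under reciprocals of functions bounded away from zero. Thus

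$$\|v\|_{\Lambda^\gamma}\lesssim1,\qquad\|v\|_\infty\lesssim2^{-\max\{s,\gamma\}j_0},\qquad\|\mathbb E\hat u_i\|_\infty\lesssim2^{-\gamma i}.\tag{17}$$

We need a measure of noise that behaves well under multiplication. Fix $c_1\in(0,c)$. For a finite signed measure $\nu$ and a random function $F$, define

$$\mathcal Q_j(\nu)=\frac{2^{c_1j}}n\sum_{l=0}^j2^{(d-c_1)l}\sum_{C\in\mathcal D_l}|\nu|(C)^2,\qquad[F]_j^2=\sup_{\nu\ne0}\frac{\operatorname{Var}\nu(F)}{\mathcal Q_j(\nu)}.$$

Each $[\cdot]_j$ is a seminorm.

**Lemma 5 (Noise Calculus).**

(a) $[F]_j\le2^{-c_1(j-i)/2}[F]_i$ for $i\le j$.

(b) $\operatorname{Var}F(x)\lesssim[F]_j^2/\lambda_j$ for all $x$, and $\operatorname{Var}\nu(F)\lesssim[F]_j^2\,2^{jc}/n$ for $\nu\in\mathfrak M_m$.

(c) $[\Pi_jF]_j\lesssim[F]_j$.

(d) If $F$ and $F'$ are independent, then
$$[FF']_j\le[F]_j\sup_x\big(\mathbb EF'(x)^2\big)^{1/2}+\|\mathbb EF\|_\infty[F']_j .$$

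(e) $[\hat q_j]_j$, $[\hat v_j]_j$ and $[\hat u_j]_j$ are $O(1)$.

*Proof.* Part (a) holds because $\mathcal Q_i\le2^{-c_1(j-i)}\mathcal Q_j$.

For (b), the innermost sum in $\mathcal Q_j$ equals one for a point mass and is at most $2^{-lm}$ for $\nu\in\mathfrak M_m$. Now sum over $l$, using $d-c_1>m$.

The projection kernels are $O(2^{dj})$ and vanish unless both arguments lie in the same cube of $\mathcal D_j$. So $|\Pi_j\nu|(C)\lesssim|\nu|(C)$ for every cube of level at most $j$, which gives (c). The same kernel bound shows that $\nu(\hat q_j)$ and $\nu(\hat v_j)$ have variance $O(\lambda_j^{-1}\sum_{C\in\mathcal D_j}|\nu|(C)^2)$. Together with (a), this gives (e).

For (d), write $FF'=(F-\mathbb EF)F'+(\mathbb EF)F'$. Given $F'$, the integral of the first term has mean zero and variance at most $[F]_j^2\mathcal Q_j(F'\nu)$. By Minkowski's inequality, $\mathbb E\mathcal Q_j(F'\nu)\le\sup_x\mathbb EF'(x)^2\,\mathcal Q_j(\nu)$. For the second term, use $\mathcal Q_j((\mathbb EF)\nu)\le\|\mathbb EF\|_\infty^2\mathcal Q_j(\nu)$. ∎

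**Lemma 6 (Error of the Recursion).** Let $0<\omega<\gamma/s$, and let $d'$ satisfy
$$d'>d'':=\max\Big\{0,\ d(1-\omega),\ \frac{d-c_1\omega}{1+\omega}\Big\}.$$
For every $0\le j\le J_*$ with $2^{d'j}\le n^{1+\omega}$,
$$\|\mathbb EH_j-h_0\|_\infty\lesssim2^{-js},\qquad[H_j]_j\lesssim\Theta_j:=\big(1+2^{d'j}/n\big)^{1/2}.$$

*Proof.* We prove both bounds for $H_j^{(r)}$, at those $j$ in the stated range with $j<r\lfloor\omega j_0\rfloor$, by induction on $r$. Constants may grow with $r$, which is bounded. There is nothing to prove for $r=0$. At negative indices the estimator is zero, so the bias bound holds trivially and there is no noise.

*Bias.* If $j<j_0$, then $\mathbb EH_j^{(r)}=\Pi_jh_0-\Pi_j(vh_0)$, and (17) gives the claim.

Let $j\ge j_0$. The induction hypothesis applies to every index $j-\lfloor\omega i\rfloor$ in (8). By independence of the stages,

$$\mathbb EH_j^{(r)}=\Pi_jq+\Pi_j\big((\bar\Pi_jv)h_0\big)+O\Big(\sum_i2^{-\gamma i}2^{-s(j-\omega i)}\Big).$$

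The last term is $O(2^{-js})$, because $s\omega<\gamma$.

On each cube of $\mathcal D_j$, the function $v-\bar\Pi_jv$ is bounded and orthogonal to all polynomials of degree at most $2\underline s$. Replacing $h_0$ by its Taylor polynomial on the cube shows that $\Pi_j((v-\bar\Pi_jv)h_0)=O(2^{-js})$. By (7),
$$\mathbb EH_j^{(r)}=\Pi_jh_0+O(2^{-js})=h_0+O(2^{-js}).$$

*Noise.* Fix $i$ with $j'=j-\lfloor\omega i\rfloor\ge0$, and write $H'=H^{(r-1)}_{j'}$. By induction, $\|\mathbb EH'\|_\infty\lesssim1$ and $[H']_{j'}\lesssim\Theta_{j'}$. Apply Lemma 5(d), taking $F=\hat u_i$ if $i\ge j'$ and $F=H'$ otherwise. Using (a), (b), (e) and (17), both cases give

$$[\hat u_iH']_j\lesssim2^{-c_1(j-i)/2}+2^{-\gamma i}\Theta_j+\Theta_{j'}\big(2^{\Phi(i)}/n\big)^{1/2},\tag{18}$$

where
$$\Phi(i)=d\min\{i,\,j-\omega i\}-c_1\min\{j-i,\,\omega i\}.$$
The first two terms of (18) sum over $i$ to $O(\Theta_j)$.

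The function $\Phi$ is piecewise linear on $[0,j]$, with one break at $j/(1+\omega)$. Its values at the three vertices are
$$\Phi(0)=0,\qquad\Phi\Big(\frac j{1+\omega}\Big)=\frac{d-c_1\omega}{1+\omega}\,j,\qquad\Phi(j)=d(1-\omega)j.$$
Checking these vertices gives, on all of $[0,j]$,
$$\Phi(i)\le d''j,\qquad\Phi(i)-d'\omega i\le d''j/(1+\omega).$$
Since $2^{d'j/(1+\omega)}\le n$, the square of the last term in (18) is at most a constant times

$$\frac{2^{\Phi(i)}}n+\frac{2^{d'j}}n\cdot\frac{2^{\Phi(i)-d'\omega i}}n\lesssim\frac{2^{d'j}}n\,2^{-(d'-d'')j/(1+\omega)}.$$

There are at most $j+1$ values of $i$, so these terms also sum to $O(\Theta_j)$. Parts (c) and (e) of Lemma 5 complete the induction. ∎

**Proof of Theorem 4.** As $\omega\uparrow\gamma/s$ and $c_1\uparrow c$, we have $d''\to\max\{0,d_\gamma\}$. So Lemma 6 is available for any $d'>\max\{0,d_\gamma\}$. With Lemma 5(b), it gives

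$$\mathbb E[L(H_j)-L(h_0)]^2\lesssim2^{-2js}+\frac{2^{cj}}n+\frac{2^{(c+d')j}}{n^2}.$$

If $\gamma>\gamma_*$, take $d'=2s+c$ and $j=J_*$. The right side is $O((r_n^*)^2)$, which proves part 1.

For part 3, take $d'$ slightly above $d_\gamma$ and $j=\lfloor2\log_2n/(2s+c+d')\rfloor\le J_*$. The condition $2^{d'j}\le n^{1+\omega}$ follows from $(1-\omega)d'\le(1+\omega)(2s+c)$. By hypothesis, this holds when $d'$ and $\omega$ are close to $d_\gamma$ and $\gamma/s$. The risk is then $O(n^{-2s/(2s+c+d')})$. Let $d'\downarrow d_\gamma$. ∎

### C.3 Proofs of Results in Subsection 4.3

Call $(F_j)_{0\le j\le J_*}$ a *regular family* for a bounded function $f$ if
$$\|\mathbb EF_j-f\|_\infty\lesssim2^{-js}\quad\text{and}\quad[F_j]_j\lesssim1 .$$

**Lemma 7 (Products).** Let $m>0$ and fix $k$. Suppose $f_1,\dots,f_k$ have mutually independent regular families. Then $\nu(f_1\cdots f_k)$ can be estimated with root-mean-square error $O(\max\{r_n^*,r_n^Q\})$, uniformly over $\nu\in\mathfrak M_m$.

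*Proof.* Let $E_{l,j}=F_{l,j}-F_{l,j-1}$ be the increments of the $l$th family, with $F_{l,-1}=0$. They satisfy $\|\mathbb EE_{l,j}\|_\infty\lesssim2^{-js}$ and $[E_{l,j}]_j\lesssim1$.

For $z\in\{0,\dots,J_*\}^k$, put $W_z=\nu(\prod_lE_{l,z_l})$ and $|z|=\sum_lz_l$. Then
$$\sum_z\mathbb EW_z=\nu(f_1\cdots f_k)+O(r_n^*),\qquad|\mathbb EW_z|\lesssim2^{-s|z|}.$$

Split each factor into its mean and its centered part. This writes $W_z-\mathbb EW_z$ as a sum over the nonempty sets $S$ of centered factors. Apply Lemma 5(d), with $F$ a centered factor of highest level, and then Lemma 5(b). The term indexed by $S$ has standard deviation at most a constant times

$$\sigma_{z,S}=2^{-(m/2)\max_{l\in S}z_l}\prod_{l\in S}\lambda_{z_l}^{-1/2}\prod_{l\notin S}2^{-sz_l}.$$

The estimator is the sum of the $W_z$ over those $z$ with $\sum_S\sigma_{z,S}\le2^{-s|z|}$. Its error is at most a constant times
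$$r_n^*+\sum_S\sum_z\min\{2^{-s|z|},\sigma_{z,S}\}.$$
The coordinates outside $S$ sum geometrically. For $|S|=t$, what remains is at most

$$\Sigma_t=\sum_{z\in\mathbb N_0^t}\min\big\{2^{-s|z|},\ n^{-t/2}2^{(d|z|-m\max_lz_l)/2}\big\}.$$

Put $M=\max_lz_l$ and $y_l=M-z_l$, so that $M=(|z|+|y|)/t$. The second entry of the minimum equals
$$n^{-t/2}\,2^{-m|y|/(2t)}\,2^{(d-m/t)|z|/2}.$$
For fixed $y$, the sum over $M$ consists of an increasing and a decreasing geometric series. It is therefore at most a constant times
$$\big(n^{-t/2}2^{-m|y|/(2t)}\big)^{2s/(2s+d-m/t)}.$$
The sum over $y$ converges because $m>0$. Thus $\Sigma_t\lesssim n^{-ts/(2s+d-m/t)}$.

This bound is $r_n^*$ for $t=1$ and $r_n^Q$ for $t=2$. It is smaller than $r_n^Q$ for $t>2$, since $(2s+d)/t-m/t^2$ decreases on $[2,\infty)$. ∎

**Proof of Theorem 5.** Compute $\check h$ on a separate subsample. Expand $\phi$ to third order around $\check h$ and collect powers of $h_0$:

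$$\Gamma(h_0)=\sum_{i=0}^3\nu_i(h_0^i)+O\Big(\int|\check h-h_0|^4\,d|\mu|\Big).$$

Each $\nu_i$ is $\mu$ times a uniformly bounded function that is known given $\check h$. By (16), the remainder has $L^2$ norm $O(n^{-4s/(2s+d)})=O(r_n^Q)$. It remains to estimate $\nu_i(h_0^i)$ for $i=1,2,3$.

Suppose $\gamma>\gamma_*$. Lemma 6 with $d'=2s+c$ shows that $(H_j)$ is a regular family for $h_0$. Compute three independent copies and apply Lemma 7.

Suppose $\gamma\ge s$. Then $q$ and $v$ have bounded $\Lambda^s$ norms, so $(\hat q_j)$ and $(\hat v_j)$ are regular families for them. Fix an integer $k_0\ge1/\epsilon_0$. Iterating (7) gives
$$h_0=q\sum_{l<k_0}v^l+O(1/n).$$
So each $h_0^i$ equals a fixed polynomial in $(q,v)$ up to $O(1/n)$. Apply Lemma 7 to each monomial, with a separate subsample for each factor.

In both cases the number of subsamples is bounded, and the clipped estimator has risk $O(\max\{r_n^*,r_n^Q\})$ over $\mathcal P_\gamma$. The bound also holds over the subclass $\mathcal P_{\rm unif}$. ∎
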